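# Can more data replace more shots? An exchange law for finite-shot quantum learning

Claude

*Autonomous unpublished manuscript*

**Abstract.** A quantum model is trained on $n$ unknown states, each available in $N$ copies, and is then run with $M>N$ copies of each test state. For least-squares linear readouts, finite $N$ leaves an error floor, but a different training rule removes it. We determine the tradeoff that no training rule can remove, for arbitrary models and bounded losses. Let $D$ be the number of outcomes of a fixed measurement, or $D=rd$ for quantum inputs of rank $r$ and dimension $d$. The largest test budget for which reliable training is always possible is of order $N\max\{1,\min(N,\log n)/D\}$. In fixed dimension we also find the exact learning exponent: the minimax excess risk decays as $n^{-N/(2M)+o(1)}$ in a wide range of $n$, and saturates near $n=4^N$. Thresholding a linear readout of one qubit already forces this behavior. The underlying mechanism is a universal form of superreplication. Signed combinations of quantum operations can turn $N$ copies of any pure state in dimension $D$ into $M$ copies, with a sharp threshold at $N+D=2\sqrt{DM}$. We determine the exponential sampling cost of this operation up to a constant in the exponent.

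## I. Introduction

Learning from quantum data consumes two statistical resources: the number $n$ of training states and the number $N$ of copies, or shots, spent on each. A third budget, the number $M$ of shots per test state, limits what the trained model can resolve [1–3].

Lo Monaco *et al.* [1] analyzed these resources for a fixed measurement followed by a least-squares linear readout. They found a squared bias of order $N^{-2}$ that persists as $n\to\infty$, and asked how such effects extend beyond linear models. Romancino *et al.* [4] then removed this floor by using classical descriptions of the training states. Even without those descriptions, the squared loss of a linear readout is quadratic in the state, so two shots estimate it without bias. The linear theory therefore does not decide whether more data can replace more shots in general.

We answer this question for arbitrary readouts, collective measurements and bounded losses. The largest test budget that a training set can always support is

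$$
M^\star\asymp N\max\Big\{1,\frac{\min(N,\log n)}{D}\Big\},\tag{1}
$$

with constants independent of the dimension parameter $D$. Data substitutes for shots logarithmically, and the substitution stops at $M\asymp N^2/D$. The lower bounds allow joint measurements on the entire training set.

The upper bound comes from a new cloning result. Physical universal cloning has vanishing error only when $M-N=o(N/D)$ [5,6]. Postselection yields almost $N^2$ copies for special families such as clock states, but not for arbitrary states [7]. Virtual operations, which are signed combinations of physical ones, can broadcast arbitrary states [8] but cannot clone them exactly [9]. Bi, Qiu and Yu [9] left approximate virtual cloning open. We show that it reaches the quadratic rate for all states at once, and locate its threshold exactly.

The closest classical results concern $n$ coins with unknown biases, each tossed $N$ times. In the regimes studied in Refs. [10,11], the distribution of biases can be learned to Wasserstein error of order $\max\{1/N,1/\sqrt{N\log n}\}$. Equating this error with $M^{-1/2}$ anticipates Eq. (1) for $D=2$. Logarithmic extrapolation also appears in the unseen-species problem [12,13]. We take from this literature the strategy of pairing polynomial approximation with moment matching. The main new difficulty is to control all $M$-copy measurements simultaneously, with the optimal dependence on dimension.

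Section II defines the problem, and Sec. III states the exchange law. Section IV gives the exact learning curve in fixed dimension. Section V treats virtual superreplication, and Sec. VI concludes. All proofs are in the Supplemental Materials.

## II. Learning from finitely many copies

We consider two families of inputs.

* **Measured features.** A fixed device has $K\ge2$ outcomes. An input is an arbitrary probability vector, written as a diagonal state $\rho$ on $\mathbb C^K$, and one copy is one shot. We set $D=K$. This covers a quantum extreme learning machine with any nonlinear readout.
* **Quantum inputs.** An input is any state $\rho$ on $\mathbb C^d$ of rank at most $r$, where $d\ge2$ and $1\le r\le d$. We set $D=rd$.

A *predictor* $h$ is a measurement on $M$ copies whose outcome is the prediction. For a loss with values in $[0,1]$, its risk has the form

$$
\operatorname{Risk}(h)=\mathbb E_{(\rho,y)}\operatorname{tr}\big(A_{h,y}\,\rho^{\otimes M}\big),\qquad 0\le A_{h,y}\le I.
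$$

A *task* specifies the labels, the loss, and a class $\mathcal H$ of at most $H$ predictors, where $H\ge2$. The learner receives $n$ independent examples $(\rho_i^{\otimes N},y_i)$ and has no other description of the states. It may measure the examples jointly and may return a predictor outside $\mathcal H$. The minimax excess risk is

$$
\mathcal E=\sup_{\text{tasks}}\ \inf_{\text{learners}}\ \sup_{\text{distributions}}
\Big[\mathbb E\operatorname{Risk}(\hat h)-\min_{h\in\mathcal H}\operatorname{Risk}(h)\Big].
$$

If $M\le N$, each predictor can be run on a share of the training set, so $\mathcal E=O(n^{-1/2})$ for fixed $H$. We therefore assume $M>N\ge1$ and $n\ge2$. Logarithms are natural. The letters $c,C$ denote positive universal constants, which may change between statements.

## III. The exchange law between states and shots

The three resources enter through one combination,

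$$
\kappa=\frac NM\min\{N,\log n\}.
$$

**Theorem 1 (Exchange law).** *For either input family and $2\le H\le\exp(n^{1/4})$:*

*(a) If $\kappa\ge CD$, then $e^{-C\kappa}\le\mathcal E\le e^{-c\kappa}$.*

*(b) If $\kappa\le cD$ and $M\ge CN$, then $\mathcal E\ge0.49$.*

*Both lower bounds hold for binary classification with two candidate predictors. In (b), the label is a deterministic function of the state.*

Let $M^\star$ be the largest $M$ with $\mathcal E\le1/10$. For fixed $H$ and $n$ above a constant depending only on $H$, Theorem 1 gives Eq. (1). In regime (b), one candidate is almost always right, yet every learner does little better than guessing.

*Three regimes —* When $\min(N,\log n)\lesssim D$, data improves the usable test budget by at most a constant factor. For quantum inputs, leaving this regime takes a training set doubly exponential in the number of qubits. When $D\lesssim\log n\lesssim N$, each training shot is worth about $(\log n)/D$ test shots. When $D\lesssim N\lesssim\log n$, the gain saturates, and $N\asymp\sqrt{DM}$ shots are necessary and sufficient.

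*The training rule —* Each example is replaced by a classically known state $\sigma_i$ and a sign $s_i$. The learner then minimizes

$$
\sum_{i=1}^n s_i\operatorname{tr}\big(A_{h,y_i}\sigma_i^{\otimes M}\big).
$$

The replacement does not depend on the model or the loss. For measured features it is a classical randomized function of the observed histogram, so it needs no calibration of the device. For quantum inputs it uses a joint measurement on the $N$ copies of one example.

## IV. Exact learning curve in fixed dimension

For $0\le\ell\le k$, define

$$
\beta_k(\ell)=\frac{(k!)^2}{(k-\ell)!\,(k+\ell)!},
$$

and set $\beta_k(\ell)=0$ for $\ell>k$. Let $\ell_*$ be the smallest $\ell\ge0$ with $\beta_N(\ell)\le1/(4n)$. Then $1\le\ell_*\le N+1$.

**Theorem 2 (Learning curve).** *For either input family,*

$$
M^{-C}\sqrt{\beta_M(\ell_*)}\ \le\ \mathcal E\ \le\ M^{CD}\sqrt{\beta_M(\ell_*)\log H}.
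$$

*The lower bound holds for a class of two classifiers that threshold the empirical frequency of a fixed two-outcome measurement.*

We have $-\log\beta_k(\ell)=(1+O(\ell/k))\,\ell^2/k$ for $\ell\le k/2$. Fix $D$ and $H$, keep $M/N$ bounded, and let $\log M\ll\log n\ll N$. Then $\ell_*^2\sim N\log n$, and

$$
\mathcal E=n^{-N/(2M)+o(1)}.\tag{2}
$$

In this sense, $n$ examples with $N$ shots are worth $n^{N/M}$ examples with $M$ shots. For $n\ge4^N$ we have $\ell_*=N+1$, and both bounds stop depending on $n$.

A threshold applied to a linear readout thus creates an error floor that no training rule can remove. It also changes the exponent of the learning curve long before that floor is reached.

## V. Virtual superreplication

A *virtual cloner* is a Hermiticity-preserving linear map $\Lambda$ from $N$ copies to $M$ copies. Its error on an input family and its cost are, respectively,

$$
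\sup_\rho\|\Lambda(\rho^{\otimes N})-\rho^{\otimes M}\|_1,
\qquad
\sup_{X=X^\dagger\ne0}\frac{\|\Lambda(X)\|_1}{\|X\|_1}.
$$

The cost lower-bounds the total absolute weight of any decomposition into physical operations. We do not impose trace preservation, so the zero map has error $1$.

Let $\epsilon_D(N,M)$ be the least error on the pure states of $\mathbb C^D$, with no limit on cost.

**Theorem 3 (Sharp cloning threshold).** *If $N<M<D$, then $\epsilon_D(N,M)=1$. If $M\ge D$, put*

$$
z=\frac{N+D}{2\sqrt M}-\sqrt D.
$$

*Then*

$$
\epsilon_D(N,M)\le2e^{-(z-2)^2/2}\quad\text{for }z\ge2,
\qquad
\epsilon_D(N,M)\ge1-\frac C{|z|}\quad\text{for }z<0.
$$

*The upper bound also holds for both input families of Sec. II.*

The error drops from nearly $1$ to nearly $0$ over a window of constant width in $z$. For large $D$ and $N>D$, the transition is at

$$
M=\frac{(N+D)^2}{4D}.
$$

By linearity, two pure-state ensembles with equal $N$-th moments have $M$-th moments within trace distance $\epsilon_D(N,M)$. In particular, every exact state $N$-design is an approximate design of every order below this window.

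*Sampling cost —* A *signed estimator* is a measurement on $N$ copies that returns a description of a Hermitian operator $\hat X$ on $M$ copies. It has bias $\epsilon$ and weight $\Gamma$ if, for every input,

$$
\|\mathbb E\hat X-\rho^{\otimes M}\|_1\le\epsilon,\qquad \|\hat X\|_1\le\Gamma.
$$

Its expectation defines a virtual cloner with error at most $\epsilon$ and cost at most $\Gamma$.

**Theorem 4 (Optimal cost).** *For either input family, let $0<\epsilon\le1/8$ and $R=D+\lceil\log(1/\epsilon)\rceil$, and assume $RM\le cN^2$. There is a signed estimator with bias $\epsilon$ and weight $\exp(CRM/N)$. If also $M\ge CN$, every virtual cloner with error at most $\epsilon$ has cost at least $\exp(cRM/N)$.*

## VI. Conclusions and perspectives

For general models, the tradeoff between dataset size and shots per state is a limit on information. Equation (1) gives its dependence on all resources, and Eq. (2) gives the exact exchange rate in fixed dimension. These are worst-case statements. Particular tasks, including linear regression with squared loss, can be much easier.

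Three questions remain open. First, Theorem 3 has a sharp constant for cloning, whereas we locate the learning transition only up to constants, which we have not optimized. Second, our optimal estimator for quantum inputs is collective, and the exchange law under single-copy training measurements may depend differently on dimension. Third, the features of a physical device span at most $d^2$ dimensions [1]. It would be useful to know when this rank can replace the number of outcomes in Eq. (1).

# Supplemental Materials

## SM1. Preliminaries

*Symmetric subspace —* Let $\psi,\phi$ be rank-one projectors on $\mathbb C^D$, and write

$$
x=1-\operatorname{tr}(\psi\phi),\qquad p_{k,j}(x)=\binom kjx^j(1-x)^{k-j}.
$$

For Haar-random $\phi$, the variable $x$ has density $(D-1)x^{D-2}$. The symmetric subspace of $k$ copies has dimension $d_k\le(k+1)^D$. Let $\Pi^\psi_{k,j}$ project onto its part with exactly $j$ factors orthogonal to $\psi$. Then

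$$
\Pi^\psi_{k,0}=\psi^{\otimes k},\qquad
\operatorname{tr}\Pi^\psi_{k,j}=w_j:=\binom{j+D-2}{D-2},\qquad
\operatorname{tr}\big(\Pi^\psi_{k,j}\phi^{\otimes k}\big)=p_{k,j}(x).\tag{SM1}
$$

These subspaces carry inequivalent irreducible representations of the stabilizer of $\psi$. Every stabilizer-invariant operator on the symmetric subspace is therefore a combination of the $\Pi^\psi_{k,j}$.

*Two elementary estimates —* Let $T_L$ be the Chebyshev polynomial of degree $L$, and define

$$
\Phi_L(u)=\frac{1-T_L(1-2u)}{2L^2u}.
$$

This polynomial has degree $L-1$ and $\Phi_L(0)=1$. The absolute values of its coefficients sum to at most $T_L(3)\le6^L$. Substituting $u=\sin^2\theta$ gives

$$
0\le\Phi_L(u)\le\min\{1,(L^2u)^{-1}\}\qquad(0\le u\le1).\tag{SM2}
$$

We also have

$$
e^{-6\ell^2/k}\le\beta_k(\ell)=\prod_{j=1}^{\ell}\frac{k-j+1}{k+j}\le e^{-\ell^2/(2k)}\qquad(0\le\ell\le k).\tag{SM3}
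$$

The upper bound, and the lower bound for $\ell\le k/2$, follow by applying $1+t\le e^t$ to each factor or its reciprocal. For $\ell>k/2$, use $\beta_k(\ell)\ge4^{-k}$.

**Lemma 1 (Reduction to pure states).** *A virtual cloner or signed estimator for pure states on $\mathbb C^D$ yields one for either input family, with no larger error, cost, bias or weight.*

*Proof.* For quantum inputs we use the random purification theorem of Tang, Wright and Zhandry [14], as stated in [15, Theorem 1.1]. It provides a channel that sends $\rho^{\otimes N}$ to $\mathbb E\,\psi^{\otimes N}$ for every $\rho$ of rank at most $r$, where $\psi$ is a uniformly random purification in $\mathbb C^d\otimes\mathbb C^r$. Apply the pure-state procedure, then trace out the $M$ purifying registers.

For measured features, record the histogram and prepare the uniform superposition of all strings with that histogram. This produces $\mathbb E\,\psi^{\otimes N}$ with $|\psi\rangle=\sum_a\sqrt{\rho_{aa}}\,e^{i\varphi_a}|a\rangle$ and independent uniform phases. Apply the pure-state procedure, then dephase every output.

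In both cases the last step sends each $\psi^{\otimes M}$ to $\rho^{\otimes M}$. Convexity and contractivity of the trace norm finish the proof. ∎

**Lemma 2 (Learning from a signed estimator).** *A signed estimator with bias $\epsilon$ and weight $\Gamma$ implies*

$$
\mathcal E\le2\epsilon+2\Gamma\sqrt{2\log(2H)/n}.
$$

*Proof.* Minimize $n^{-1}\sum_i\operatorname{tr}(A_{h,y_i}\hat X_i)$ over $\mathcal H$. Its mean is within $\epsilon$ of $\operatorname{Risk}(h)$, and its summands are independent and lie in $[-\Gamma,\Gamma]$. By Hoeffding's maximal inequality, the expected largest deviation from the mean is at most $\Gamma\sqrt{2\log(2H)/n}$. The excess risk is at most twice the largest estimation error. ∎

For two ensembles $P_\pm$ of inputs, write

$$
\bar\rho^{(k)}_\pm=\mathbb E_{P_\pm}\rho^{\otimes k},\qquad
t_k=\tfrac12\|\bar\rho^{(k)}_+-\bar\rho^{(k)}_-\|_1.
$$

They define two data distributions indexed by $v=\pm$: draw a uniform label $y=\pm$, and then draw $\rho\sim P_{vy}$. Let $\tau_v$ be the state of the whole training set, and put $t_{\rm tr}=\frac12\|\tau_+-\tau_-\|_1$. The triangle inequality gives $t_{\rm tr}\le nt_N$.

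**Lemma 3 (Two-point bound).** *Let $-I\le h\le I$ be the observable of a binary $M$-copy classifier, and let $t(h)=\frac12\operatorname{tr}[h(\bar\rho_+^{(M)}-\bar\rho_-^{(M)})]$. For the class $\{h,-h\}$ and zero–one loss, every learner has excess risk at least $\frac12[t(h)-t_{\rm tr}t_M]$ under one of the two distributions. In particular,*

$$
\mathcal E\ge\tfrac12(1-t_{\rm tr})\,t_M.
$$

*Proof.* Under distribution $v$, the classifier $vh$ has risk $\frac12(1-t(h))$. Take $v$ uniformly random. Given the test label $y$, the training set and the test copies are in the state $\frac12\sum_v\tau_v\otimes\bar\rho^{(M)}_{vy}$. These two states differ by

$$
\tfrac12(\tau_+-\tau_-)\otimes(\bar\rho_+^{(M)}-\bar\rho_-^{(M)}),
$$

so their trace distance is $t_{\rm tr}t_M$. By Helstrom's theorem, every learner has average risk at least $\frac12(1-t_{\rm tr}t_M)$. The Helstrom classifier has $t(h)=t_M$, which gives the last claim. ∎

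## SM2. Construction of the signed estimator

**Lemma 4.** *Let $R\ge D$ be an integer with $RM\le2^{-20}N^2$. For pure states on $\mathbb C^D$ there is a signed estimator of the form $\hat X=\pm\Gamma\phi^{\otimes M}$, with bias $e^{-R}$ and $\Gamma\le e^{CRM/N}$.*

*Proof.* We reduce the problem to the choice of one polynomial, construct that polynomial, and bound its bias and weight.

*Realizing a signed density —* Put $N'=N+D-2$, and let $e_j=(N'+1)p_{N',j}$ for $0\le j\le N'$. These probability densities form a basis of the polynomials of degree at most $N'$. For $f=\sum_jc_je_j$, define $\|f\|_*=\sum_j|c_j|$.

For $0\le i\le N$, the operators $(d_N/w_i)\Pi^\phi_{N,i}\,d\phi$ form a measurement on the symmetric subspace, by Schur's lemma. On input $\psi^{\otimes N}$, the law of the outcome $\phi$ is invariant under the stabilizer of $\psi$. By Eq. (SM1), its infidelity $x$ has density $e_{i+D-2}$.

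Suppose $f$ is divisible by $x^{D-2}$, so that $c_j=0$ for $j<D-2$. Let $\Gamma=\|f\|_*$. Choose $j$ with probability $|c_j|/\Gamma$, perform the measurement with $i=j-D+2$, and output $\Gamma\operatorname{sgn}(c_j)\phi^{\otimes M}$. Then

$$
\mathbb E\hat X=\sum_{k=0}^M\Big(\int_0^1p_{M,k}f\,dx\Big)\frac{\Pi^\psi_{M,k}}{w_k}.
$$

Consequently,

$$
\|\mathbb E\hat X-\psi^{\otimes M}\|_1=\sup_B\Big|B(0)-\int_0^1Bf\,dx\Big|,\tag{SM4}
$$

where $B$ ranges over $\sum_ka_kp_{M,k}$ with $|a_k|\le1$. The identity $p_{k,j}'=k(p_{k-1,j-1}-p_{k-1,j})$ shows that $|B^{(R)}|\le(2M)^R$ on $[0,1]$.

*A localized polynomial —* Set

$$
b=\Big\lfloor\frac N{8R}\Big\rfloor,\qquad L=\Big\lceil\frac{2^{15}M}N\Big\rceil,\qquad\tau=\frac2{bL}.
$$

The hypothesis implies $L\le N/(16R)\le b$ and $\tau\le2^{-10}R/M$. Define

$$
\omega(x)=(1-x)^b\,\Phi_L(u),\qquad u=\frac{bx}{2L}.
$$

Then $\omega(0)=1$ and $\deg\omega<2b$. We claim that

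$$
|\omega(x)|\le\min\{1,\tau/x\}\qquad(0\le x\le1).\tag{SM5}
$$

For $u\le1$ this follows from Eq. (SM2). For $u>1$, use $(1-x)^b\le e^{-2Lu}$ and $|T_L(1-2u)|\le(4u)^L\le e^{2Lu}$. These give $|\omega|\le1/(L^2u)=\tau/x\le1$.

Now define

$$
\chi=\sum_{j=0}^{R-1}\binom{3R}j(1-\omega)^j\omega^{3R-j},\qquad
G=\frac{x^{R-1}}{(R-1)!}\,\chi,\qquad f=-G^{(R)}.
$$

Expanding in powers of $\omega$ gives

$$
\chi=\sum_{s=2R}^{3R}\gamma_s\omega^s,\qquad\sum_s|\gamma_s|\le16^R.\tag{SM6}
$$

Thus $\deg G\le R+6Rb\le N$, and $G$ vanishes to order at least $R$ at $x=1$. Also, $1-\chi$ is divisible by $(1-\omega)^R$, and hence by $x^R$. It follows that $G=x^{R-1}/(R-1)!+O(x^{2R-1})$. Therefore $f$ is divisible by $x^{R-1}$ and can be realized as above.

*Bias —* Integrate by parts $R$ times. The only boundary term comes from $G^{(R-1)}(0)=1$, so

$$
B(0)-\int_0^1Bf\,dx=(-1)^R\int_0^1B^{(R)}G\,dx.
$$

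Equations (SM5) and (SM6) give

$$
\int_0^1|G|\,dx\le\frac{16^R}{(R-1)!}\int_0^\infty x^{R-1}\min\{1,\tau/x\}^{2R}dx=\frac{2(16\tau)^R}{R!}.
$$

By Eq. (SM4), the bias is at most $2(32eM\tau/R)^R\le2(e/32)^R\le e^{-R}$.

*Weight —* If $i+j\le N'$, the polynomial $x^i(1-x)^j$ has nonnegative coefficients in the basis $(e_l)$. Its norm therefore equals its integral, and for $j\ge1$,

$$
\|x^i(1-x)^j\|_*=\frac{i!\,j!}{(i+j+1)!}\le\frac{i!}{j^{\,i+1}}.
$$

The derivative identity for $p_{N',j}$ then gives $\|g'\|_*\le2(N'+1)\|g\|_*\le4N\|g\|_*$.

For $2R\le s\le3R$, the polynomial $\Phi_L(u)^s$ has degree at most $sL$ and absolute coefficient sum at most $6^{3RL}$. For each power $u^i$ occurring in it,

$$
\Big\|\frac{x^{R-1}(1-x)^{bs}u^i}{(R-1)!}\Big\|_*
\le(bs)^{-R}\Big(\frac{R+i}{2Ls}\Big)^i\le(8/N)^R,
$$

because $R+i\le2Ls$ and $bs\ge N/8$. Summing with Eq. (SM6) and differentiating $R$ times yields

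$$
\Gamma\le(4N)^R\,16^R\,6^{3RL}\,(8/N)^R\le e^{CRM/N}.\qquad∎
$$

## SM3. Ensembles that few copies cannot distinguish

### SM3.1 Dependence on dimension

**Lemma 5.** *There is a universal $C_0$ with the following property. Let $1\le J\le N$ be an integer and $M\ge C_0N\max\{1,J/D\}$. Each input family contains two ensembles with disjoint finite supports such that*

$$
t_M\ge0.99,\qquad t_N\le2e^{-J/2}.
$$

*If $J=N$, then $t_N=0$.*

*Proof.* We construct more well-separated states than there are polynomials of degree $2J$ in their parameters. Write $\|\cdot\|_2$ for the Frobenius norm and put $a^2=J/(8N)\le1/8$.

*A local family —* We choose a real matrix $E$ with $s$ columns and $\|E\|_2=1$, and an $m$-dimensional space of real matrices $B$ orthogonal to $E$.

For measured features, take $m=\min\{J,\lfloor K/2\rfloor\}$, $s=2m$, and

$$
E=I_s/\sqrt s,\qquad B=\operatorname{diag}(t,-t)/\sqrt2,\quad t\in\mathbb R^m.
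$$

For quantum inputs, take $s=\min\{r,\lfloor d/2\rfloor,\lfloor\sqrt J\rfloor\}$, $q=\min\{\lceil d/2\rceil,\lfloor J/s\rfloor\}$, $m=qs$, and

$$
E=\begin{pmatrix}I_s/\sqrt s\\0\end{pmatrix},\qquad
B=\begin{pmatrix}0\\Z\end{pmatrix},\quad Z\in\mathbb R^{q\times s}.
$$

Here $s\le q$ and $s+q\le d$. According to which terms attain the minima, $m$ is at least $J/2$, $J/4$ or $rd/6$. Thus both families satisfy

$$
\tfrac16\min\{J,D\}\le m\le J.\tag{SM7}
$$

Let $\mathcal B$ be the set of these $B$ with $\|B\|_{\rm op}\le a/\sqrt s$, so that $\|B\|_2\le a$. Define

$$
\rho_B=\frac{(E+B)(E+B)^T}{\nu_B^2},\qquad\nu_B^2=1+\|B\|_2^2.
$$

After padding with zeros, these states belong to the input family.

*Volume —* The volume of $\mathcal B$ is at least $(a/12)^m$ times that of the unit ball of $\mathbb R^m$. For measured features, $\mathcal B$ is a cube of side $2a/\sqrt m$, and the unit ball has volume at most $(2\pi e/m)^{m/2}$.

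For quantum inputs, a standard Gaussian $q\times s$ matrix has expected operator norm at most $2\sqrt q$, and expected Frobenius norm at least $\sqrt{2qs/\pi}$. Its norm and direction are independent. A uniform point of the Frobenius unit ball therefore has expected operator norm below $3/\sqrt s$. By Markov's inequality, $\mathcal B$ contains half of the ball of radius $a/6$.

*Separation —* Let $F(\rho,\sigma)=\|\sqrt\rho\sqrt\sigma\|_1$ and $\delta=\|B-B'\|_2$. We claim that

$$
F(\rho_B,\rho_{B'})\le e^{-\delta^2/4}.\tag{SM8}
$$

The left side equals $\|X\|_1/(\nu_B\nu_{B'})$, where $X=(E+B)^T(E+B')$. For measured features, $X\ge0$ and $\|X\|_1=\operatorname{tr}X$.

For quantum inputs, split $X=I/s+B^TB'$ into its symmetric part $S$ and antisymmetric part $A$. Then $S\ge I/(2s)$. Also $2A=B^T(B'-B)-(B'-B)^TB$, so $\|A\|_2\le a\delta/\sqrt s$. Cauchy–Schwarz gives

$$
\|X\|_1\le\tfrac12\operatorname{tr}(S+X^TS^{-1}X)
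=\operatorname{tr}X+\tfrac12\operatorname{tr}(A^TS^{-1}A)\le\operatorname{tr}X+a^2\delta^2.
$$

In both cases $|\nu_B-\nu_{B'}|\le a\delta$, and hence

$$
\operatorname{tr}X=\tfrac12(\nu_B^2+\nu_{B'}^2-\delta^2)\le\nu_B\nu_{B'}-\tfrac12(1-a^2)\delta^2.
$$

Since $a^2\le1/8$ and $\nu_B\nu_{B'}\le9/8$, we get $F\le1-5\delta^2/18$. This proves Eq. (SM8).

*Matching $N$ copies —* Let $\mathcal P$ be a maximal $\delta_0$-separated subset of $\mathcal B$, with $\delta_0=am/(200J)$. The volume bound and $\binom{m+2J}m\le(3eJ/m)^m$ imply

$$
|\mathcal P|\ge\Big(\frac{200J}{12m}\Big)^m>\binom{m+2J}m+1.
$$

The vector $\operatorname{vec}(E+B)/\nu_B$ purifies $\rho_B$. Expand its $N$-th tensor power, and let $u_B$ be the sum of the terms with at most $J$ factors $\operatorname{vec}B$. By orthogonality, the omitted part has squared norm

$$
\Pr\big[\operatorname{Bin}(N,\|B\|_2^2/\nu_B^2)>J\big]\le\binom NJa^{2J}\le(e/8)^J\le e^{-J}.
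$$

It vanishes when $J=N$.

The matrix $\nu_B^{2N}u_Bu_B^T$ is a polynomial of degree at most $2J$ in $m$ variables. These matrices thus span a space of dimension at most $\binom{m+2J}m$. There are therefore real numbers $(\alpha_B)_{B\in\mathcal P}$ with

$$
\sum_B\alpha_Bu_Bu_B^T=0,\qquad\sum_B\alpha_B=0,\qquad\sum_B|\alpha_B|=2.
$$

Let $P_\pm$ be the ensembles given by the positive and negative parts of $\alpha$. Replacing a full projector by $u_Bu_B^T$ changes it by at most $2e^{-J/2}$ in trace norm. Tracing out the purifying systems gives the claims about $t_N$.

*Distinguishing $M$ copies —* At most $(2k+3)^m$ points of $\mathcal P$ lie within distance $(k+1)\delta_0$ of a given point. By Eq. (SM8),

$$
\sum_{B'\ne B}F(\rho_B,\rho_{B'})^M\le\sum_{k\ge1}(2k+3)^me^{-Mk^2\delta_0^2/4}.
$$

Equation (SM7) gives $M\delta_0^2\ge cC_0m$, so this sum is at most $0.01$ for large $C_0$.

Finally, $F(YY^\dagger,ZZ^\dagger)=\|Y^\dagger Z\|_1$, and the trace norm of a block matrix is at most the sum of the trace norms of its blocks. Hence

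$$
F(\bar\rho_+^{(M)},\bar\rho_-^{(M)})\le\sum_{\alpha_B>0>\alpha_{B'}}\sqrt{|\alpha_B\alpha_{B'}|}\,F(\rho_B,\rho_{B'})^M\le0.01,
$$

where we used $2\sqrt{|\alpha_B\alpha_{B'}|}\le|\alpha_B|+|\alpha_{B'}|$. Trace distance is at least $1-F$, so $t_M\ge0.99$. ∎

### SM3.2 Dependence on accuracy

**Lemma 6.** *For $1\le\ell\le M$ and $0<\alpha\le1$, each input family contains two ensembles with*

$$
t_N\le\alpha\sqrt{\beta_N(\ell)},\qquad
t_{\rm tr}\le\alpha\sqrt{n\beta_N(\ell)},\qquad
t_M\ge\alpha\max\Big\{\frac{\beta_M(\ell)}2,\sqrt{\frac{\beta_M(\ell)}{8M}}\Big\}.
$$

*Some threshold classifier $h$ has $t(h)\ge t_M/(M+1)$.*

*Proof.* Draw $\theta\in[0,\pi]$ with density $(1\pm\alpha\cos\ell\theta)/\pi$, and set $x=\sin^2(\theta/2)$. For measured features, use $\operatorname{diag}(1-x,x)$. For quantum inputs, use $\sqrt{1-x}\,|0\rangle+e^{i\varphi}\sqrt x\,|1\rangle$ with uniform $\varphi$. In both cases $\bar\rho^{(k)}_\pm$ is a mixture of fixed orthogonal states indexed by the count $j\sim\operatorname{Bin}(k,x)$.

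Under uniform $\theta$, let $\pi_k$ be the law of $j$, and let $g_k(j)=\mathbb E[\cos\ell\theta\mid j]$. The mixture weights are $\pi_k(j)(1\pm\alpha g_k(j))$, so $t_k=\alpha\sum_j\pi_k|g_k|$. Moreover,

$$
|g_k|\le1,\qquad\pi_k(j)=4^{-k}\binom{2j}j\binom{2k-2j}{k-j}\ge\frac1{4k}.
$$

The posterior of $x$ is $\operatorname{Beta}(j+\frac12,k-j+\frac12)$. The self-adjoint operator $f\mapsto\mathbb E[\mathbb E[f\mid j]\mid x]$ therefore sends $x^l$ to $\beta_k(l)x^l$ plus lower powers, for every $l$. Its eigenfunctions are thus the orthogonal polynomials $T_l(1-2x)=\cos l\theta$, and

$$
\sum_j\pi_k(j)g_k(j)^2=\beta_k(\ell)/2.
$$

Cauchy–Schwarz bounds $t_N$. The two lower bounds on $t_M$ follow from $|g_M|\le1$ and $\pi_M\ge1/(4M)$, respectively.

The fidelity between the two laws of one labeled example is

$$
\sum_j\pi_N\sqrt{1-\alpha^2g_N^2}\ge1-\alpha^2\beta_N(\ell)/2.
$$

Hence $t_{\rm tr}^2\le1-(1-\alpha^2\beta_N(\ell)/2)^{2n}\le n\alpha^2\beta_N(\ell)$.

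Since $\sum_j\pi_Mg_M=0$, a suitably oriented threshold at $j_0$ has $t(h)=2\alpha|\sum_{j\le j_0}\pi_Mg_M|$. Some partial sum has absolute value at least $\frac12\max_j\pi_M|g_M|$. This proves the last claim. ∎

## SM4. Learning and cost bounds

*Proof of Theorem 1.* For the upper bound in (a), take $R=\lfloor c_1\kappa\rfloor$ with $c_1$ a small constant. When $\kappa\ge CD$, Lemma 4 applies and gives $\Gamma\le n^{1/4}$. Lemmas 1 and 2 yield

$$
\mathcal E\le2e^{-R}+4n^{-1/8}\le e^{-c\kappa},
$$

because $2C\le\kappa\le\log n$.

For the lower bound in (a), Eq. (SM3) and $\ell_*\le N+1$ give $\ell_*^2\le CN\min\{N,\log n\}$. Apply Lemma 6 with $\ell=\ell_*$ and $\alpha=1$, so that $t_{\rm tr}\le1/2$. Lemma 3 and Eq. (SM3) give $\mathcal E\ge\beta_M(\ell_*)/8\ge e^{-C\kappa}$.

For (b), take $J=\min\{N,\lceil2\log(200n)\rceil\}$, which is at most a constant times $\kappa M/N$. The hypotheses of (b) then imply those of Lemma 5. Its ensembles have $t_{\rm tr}\le nt_N\le0.01$ and $t_M\ge0.99$, so Lemma 3 gives $\mathcal E\ge0.49$. Their supports are disjoint, so the state determines the label. ∎

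*Proof of Theorem 2.* For the lower bound, use Lemma 6 with $\ell=\ell_*$ and $\alpha=1/(M+1)$. For its threshold classifier, Lemma 3 gives excess risk at least

$$
\frac{t_M}{4(M+1)}\ge\frac{\sqrt{\beta_M(\ell_*)/(8M)}}{4(M+1)^2}.
$$

For the upper bound we may work with pure states, by Lemma 1. Let $(Y_\mu)$ be a real orthonormal basis of harmonics on complex projective space, with degrees $\ell(\mu)$. The integral operator with kernel $(\operatorname{tr}\psi\phi)^k$ acts on degree $\ell$ as the scalar

$$
\lambda_{k,\ell}=\beta_k(\ell)\Big/\binom{k+\ell+D-1}{D-1}.
$$

This is Berezin's classical formula [16]. It can be checked by integrating $(D-1)x^{D-2}(1-x)^k$ against the normalized zonal polynomial $P_\ell^{(D-2,0)}(1-2x)/P_\ell^{(D-2,0)}(1)$, using Rodrigues' formula.

It follows that the operators $E_{k,\mu}=\lambda_{k,\ell(\mu)}^{-1/2}\int Y_\mu(\psi)\psi^{\otimes k}d\psi$, for $\ell(\mu)\le k$, are Hilbert–Schmidt orthonormal, and

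$$
\psi^{\otimes k}=\sum_{\ell(\mu)\le k}\sqrt{\lambda_{k,\ell(\mu)}}\,Y_\mu(\psi)E_{k,\mu}.
$$

By unitary invariance, $\sum_{\ell(\mu)\le M}Y_\mu(\psi)^2$ equals the number of its terms, which is at most $d_M^2$.

Define $\Lambda(E_{N,\mu})=\sqrt{\lambda_{M,\ell(\mu)}/\lambda_{N,\ell(\mu)}}\,E_{M,\mu}$ for $\ell(\mu)<\ell_*$, and let $\Lambda$ vanish on the orthogonal complement. Using $\|\cdot\|_1\le\sqrt{d_M}\|\cdot\|_2$, we obtain

$$
\|\Lambda(\psi^{\otimes N})-\psi^{\otimes M}\|_1\le d_M^{3/2}\sqrt{\beta_M(\ell_*)}.
$$

The ratio $\beta_M(\ell)/\beta_N(\ell)$ increases with $\ell$ and bounds $\lambda_{M,\ell}/\lambda_{N,\ell}$. Therefore

$$
\|\Lambda\|_{2\to2}^2\le4n\beta_M(\ell_*-1)\le8Mn\beta_M(\ell_*).
$$

Perform the uniform rank-one measurement on the $d_N$-dimensional symmetric subspace, with outcome $|v\rangle$. The operator $(d_N+1)|v\rangle\langle v|-I$ has mean $\psi^{\otimes N}$ and Hilbert–Schmidt norm at most $2d_M$. Its image under $\Lambda$ is a signed estimator with the bias above and weight $2d_M^{3/2}\sqrt{8Mn\beta_M(\ell_*)}$. Lemma 2 completes the proof. ∎

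*Proof of Theorem 4.* Existence follows from Lemmas 1 and 4. Conversely, a cloner with error $\epsilon$ and cost $\Gamma$ forces $t_M\le\Gamma t_N+\epsilon$ for every pair of ensembles.

Lemma 5 with $J=\lfloor DM/(C_0N)\rfloor$ gives $\Gamma\ge0.4\,e^{J/2}$.

Next apply Lemma 6 with $\alpha=1$ and $\ell=\lfloor\sqrt{M\log(1/(4\epsilon))/6}\rfloor$. By Eq. (SM3), $t_M\ge2\epsilon$ and $t_N\le e^{-\ell^2/(4N)}$. Hence $\Gamma\ge\epsilon\,e^{\ell^2/(4N)}$.

The hypotheses ensure $1\le J,\ell\le N$. When $M/N$ exceeds a sufficiently large constant, these two bounds give $\log\Gamma\ge c\max\{D,\log(1/\epsilon)\}M/N$. ∎

## SM5. The cloning threshold

### SM5.1 Exact reduction to polynomials

**Lemma 7.** *We have*

$$
\epsilon_D(N,M)=\min_Q\sum_{k=0}^M|Q(k)-\delta_{k0}|,\tag{SM9}
$$

*where $Q(k)=w_kq(k)$ and $q$ ranges over real polynomials of degree at most $N$. Equivalently, $Q$ has degree at most $N+D-2$ and vanishes at $-1,\dots,-(D-2)$.*

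*Proof.* Compressing the output to the symmetric subspace and averaging over the unitary group cannot increase the error. We may therefore assume that

$$
\Lambda(\psi^{\otimes N})=\sum_{k=0}^Mq(k)\Pi^\psi_{M,k},
$$

with $q$ independent of $\psi$. By Eq. (SM1), the error is the sum in Eq. (SM9).

Fix $\phi$, and take $|\psi\rangle=\cos t\,|\phi\rangle+\sin t\,|\phi^\perp\rangle$. Linearity of $\Lambda$ makes

$$
\operatorname{tr}[\phi^{\otimes M}\Lambda(\psi^{\otimes N})]=\sum_kq(k)p_{M,k}(\sin^2t)
$$

a trigonometric polynomial of degree at most $2N$. Hence $\sum_kq(k)p_{M,k}(x)$ has degree at most $N$. The map $q\mapsto\sum_kq(k)p_{M,k}$ is a degree-preserving bijection on polynomials of degree at most $M$, so $\deg q\le N$.

Conversely, for $j\le N$, keep $j$ copies, append the identity, and compress to the symmetric subspace. This linear map has $q(k)=\binom{M-k}j/\binom Mj$. These polynomials span all polynomials of degree at most $N$. ∎

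For $D=2$, Eq. (SM9) is an $\ell_1$ version of the polynomial approximation of the AND function [17]. For general $D$, the threshold is the point at which $k=0$ enters the saturated region of the discrete Chebyshev polynomials, described by Rakhmanov [18]. The argument below is direct and uses neither result.

### SM5.2 Proof of Theorem 3

*The case $M<D$ —* Since $\deg q<M$, we have $\sum_k(-1)^k\binom Mkq(k)=0$. For $k\ge1$, also $\binom Mk\le\binom{k+D-2}k=w_k$. Therefore $|q(0)|\le\sum_{k\ge1}|Q(k)|$, and the error is at least $|1-q(0)|+|q(0)|\ge1$.

*A difference operator —* Assume from now on that $M\ge D$. On the grid $\{-(D-2),\dots,M\}$, define

$$
(\mathcal Lu)(k)=c_k[u(k)-u(k+1)]+c_{k-1}[u(k)-u(k-1)],\qquad c_k=(k+D-1)(M-k).
$$

The coefficients vanish on the two edges leaving the grid, so $\mathcal L$ is a symmetric weighted path Laplacian. It sends $k^j$ to $j(j+1)k^j$ plus lower powers. Hence the orthogonal projector $P_J$ onto polynomials of degree at most $J$ is its spectral projector for eigenvalues at most $J(J+1)$.

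*Upper bound —* Put $t=z-2\ge0$ and $\eta=e^{-t^2/2}$. We may assume $\eta\le1/2$, since $\epsilon_D\le1$. Set

$$
S=(\sqrt D+t)^2,\qquad J=\lceil2\sqrt{MS}\rceil-1,\qquad j=\lceil S-D\rceil.
$$

For $i\ge0$ and $k\le i$,

$$
c_k=M(D-1)+k(M-D+1)-k^2\le M(D-1+i).
$$

Thus $\mathcal L$ maps vectors supported on $k\le i$ to vectors supported on $k\le i+1$, and multiplies their norm by at most $4M(D-1+i)$. All eigenvalues outside the range of $P_J$ are at least $4MS$. For $v$ supported on $k\le0$, it follows that

$$
\|(I-P_J)v\|_2\le\frac{\|\mathcal L^jv\|_2}{(4MS)^j}
\le\prod_{i=0}^{j-1}\Big(1-\frac{j-i}S\Big)\|v\|_2
\le e^{-(S-D)^2/(2S)}\|v\|_2\le\eta\|v\|_2.
$$

The compression of $P_J$ to the coordinates $k\le0$ is therefore at least $(1-\eta^2)I$. We can choose $v$ supported there, with $\|v\|_2\le(1-\eta^2)^{-1}$, such that $Q_0=P_Jv$ equals $\delta_{k0}$ for all $k\le0$. On $k\ge1$ we have $Q_0=-(I-P_J)v$, whose $\ell_2$ norm is at most $\eta/(1-\eta^2)$.

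Let $Q(k)=Q_0(k)\,\Phi_{\lceil\sqrt M\rceil}(k/M)$. It has the required zeros, satisfies $Q(0)=1$, and has degree at most

$$
2\sqrt{MS}+\sqrt M=N+D-3\sqrt M\le N+D-2.
$$

By Eq. (SM2), the second factor is at most $1/k$ for $1\le k\le M$. Cauchy–Schwarz gives

$$
\sum_{k=1}^M|Q(k)|\le\frac\pi{\sqrt6}\,\frac\eta{1-\eta^2}\le2\eta.
$$

Lemma 7 proves the upper bound, and Lemma 1 extends it to both input families.

*Lower bound —* Let $z<0$. Since $|z|\le\sqrt D$, the claim is trivial for $D<8$ once $C\ge3$. Assume $D\ge8$, and now set

$$
J=N+D-2,\qquad W=D^{1/3},\qquad g(k)=(1-k^2/W^2)_+^2,\qquad u(k)=(-1)^kg(k).
$$

The second differences of $g$ are $O(W^{-2})$. For $|k|\le W+2$, we have $c_k=DM(1+O(W/D))$. Therefore

$$
\|(\mathcal L-4DM)u\|_2\le C\,DM\sqrt W\,(W^{-2}+W/D)\le CM\sqrt D.
$$

On the range of $P_J$, every eigenvalue of $\mathcal L$ lies below $4DM$ by at least

$$
4DM-(N+D)^2=4M|z|(2\sqrt D+z)\ge4M|z|\sqrt D.
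$$

Hence $\|P_Ju\|_2\le C/|z|$.

The vector $\xi=u-P_Ju$ is orthogonal to every admissible $Q$. It satisfies $\xi(0)\ge1-C/|z|$ and $\|\xi\|_\infty\le1+C/|z|$. Since $Q$ vanishes on the negative part of the grid,

$$
\xi(0)=\sum_{k=0}^M\xi(k)\,[\delta_{k0}-Q(k)]\le\|\xi\|_\infty\sum_{k=0}^M|Q(k)-\delta_{k0}|.
$$

Lemma 7 now gives $\epsilon_D(N,M)\ge1-2C/|z|$. ∎
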